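# Learning Kronecker Determinantal Point Processes in Wasserstein Distance from Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker determinantal point process (KronDPP) is a model of diverse subsets of $N=N_1\cdots N_m$ items whose kernel is a tensor product of real positive definite matrices of orders $N_1,\dots,N_m$. We determine how much data is needed to learn such a model in Hamming–Wasserstein distance, with no further assumption on the factors. Suppose the expected subset size is at most a known $k\in[1,N/2]$. For fixed small $\varepsilon$, the number of samples needed to reach error $\varepsilon k$ is $1+(N_1+\dots+N_m)/k$, up to factors polylogarithmic in $N$. For two factors of equal order, a single sample suffices once $k\ge C_\varepsilon\sqrt N\log^2N$. This estimator is not efficient. For two factors of comparable order and large $N$, we also give a spectral algorithm that outputs a sampler with error $\varepsilon N$. It uses $\mathrm{poly}(1/\varepsilon)$ samples and $O_\varepsilon(N^{3/2}\log N)$ operations in total. For unstructured DPPs, the same task takes $\Theta(\log N)$ samples. The upper bounds rest on a dimension-free inequality showing that entrywise close kernels define close DPPs.

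## 1 Introduction

Determinantal point processes (DPPs) describe random subsets in which similar items rarely appear together [18]. A DPP on $N$ items has about $N^2$ parameters, which makes it expensive to fit, both in time and in data. Mariet and Sra [20] addressed this with KronDPP, whose kernel is a Kronecker product of small matrices. For two factors, their KrK-Picard iteration never decreases the likelihood. With equal factors, one stochastic step costs $O(N\kappa^2+N^{3/2})$ on subsets of size $\kappa$.

Monotone ascent does not show that the fitted model is near the true one, and likelihood maximization for general DPPs is NP-hard [16]. Mariet and Sra raise the possibility of a suboptimal limit, and they single out large subsets as the remaining obstacle to scalability. We ask whether every KronDPP can be learned, from how much data, and at what cost when the subsets are large.

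We first fix the setting. A *marginal kernel* is a real symmetric $N\times N$ matrix with $0\preceq K\preceq I$. It defines the law $P_K$ of a random set $Y$ through $P_K(A\subseteq Y)=\det K_A$, and $\mathbb E|Y|=\operatorname{tr}K$. A KronDPP has
$$K=L(I+L)^{-1},\qquad L=L_1\otimes\cdots\otimes L_m,$$
where $L_j\succ0$ has order $N_j\ge2$. Note that $K$ is generally not a Kronecker product. We write $\nu=N_1+\dots+N_m$.

We measure error by the Wasserstein distance
$$W(P,Q)=\min_{Y\sim P,\;Y'\sim Q}\mathbb E|Y\triangle Y'|=\max_{f\ 1\text{-Lipschitz}}\big(\mathbb E_Pf-\mathbb E_Qf\big),$$
where the minimum is over couplings and Lipschitz constants refer to Hamming distance. An error of $\varepsilon k$ means that a generated subset can be turned into a true sample by changing $\varepsilon k$ items on average. All Lipschitz scores, such as the number of categories covered, are then predicted simultaneously.

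This distance detects repulsion. Pair up the items and let $L$ be block diagonal with blocks
$$\begin{pmatrix}2&\sqrt3\\ \sqrt3&2\end{pmatrix}.\tag{1}$$
Each item appears with probability $1/2$, and each pair contributes exactly one item with probability $2/3$. This DPP is therefore at distance at least $N/12$ from the independent model with the same marginals.

Earlier guarantees concern unstructured DPPs and stronger losses. Brunel et al. [6] give asymptotic rates for maximum likelihood. Urschel et al. [26] recover the kernel with a sample size that depends on its smallest nonzero entry and grows exponentially with its cycle sparsity. Gatmiry et al. [15] learn in total variation by enumerating candidate kernels. Baraud [2] obtains the Hellinger rate $N\sqrt{\log n/n}$ from $n$ samples without assumptions, which is informative once $n\gg N^2$. Anquetil et al. [1] propose a Wasserstein training objective. Estimation from very few samples is understood for Gaussian Kronecker models [14] and for low-dimensional families of Ising models [9]. We know of no such result for KronDPPs.

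**Contributions.**

- **Sample complexity.** Every KronDPP with $\mathbb E|Y|\le k$, where $k\ge1$ is known, can be learned to error $\varepsilon k$ once $nk\ge\mathrm{poly}(m/\varepsilon)\,\nu\log^2N$ (Theorem 3.3). The estimator is an exhaustive search and returns a KronDPP. For $k\le N/2$ and small $\varepsilon$, any estimator needs $nk=\Omega(\nu/m)$ (Theorem 3.4). The number of observed items thus scales with $\sum N_j$, although the model has about $\sum N_j^2$ parameters.
- **An efficient algorithm.** For two factors of comparable order and $N$ large in terms of $\varepsilon$, we reach error $\varepsilon N$ with $\mathrm{poly}(1/\varepsilon)$ samples, $O_\varepsilon(N^{3/2}\log N)$ time and $O_\varepsilon(N)$ space (Theorem 3.5). This is a relative guarantee when subsets have size $\Omega(N)$, where KrK-Picard is slowest. The output is a linear-time sampler, which need not be a DPP. Without Kronecker structure, $\Theta(\log N)$ samples are necessary and sufficient for fixed small $\varepsilon$ (Theorem 3.4 and Corollary 4.2).
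- **Entrywise stability.** For all marginal kernels, we bound $W(P_K,P_{K'})$ by an entrywise norm of $K-K'$, with constants independent of $N$ (Theorem 3.1).

The exponents of $1/\varepsilon$ are large, and the $\varepsilon$-dependent constants of the algorithm come from a compactness argument. We make no claim of practicality.

## 2 Preliminaries

Throughout, $C$ denotes absolute constants. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms, and $\circ$ for the entrywise product. Time is counted in arithmetic operations, with an SVD of order $p$ costing $O(p^3)$.

A marginal kernel satisfies $0\preceq K^2\preceq K$, so
$$K_{xy}^2\le K_{xx}K_{yy},\qquad \sum_yK_{xy}^2\le K_{xx}.\tag{2}$$
In particular $|K_{xy}|\le1/2$ for $x\ne y$. The indicator vector of $Y$ has covariance $\Sigma=\operatorname{Diag}(K)-K\circ K$, whose absolute row sums are at most $1/2$.

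DPPs are strongly Rayleigh [5], so the following inequality of Pemantle and Peres applies to them.

**Proposition 2.1 (Concentration [23, Thm. 3.2]).** *If $f$ is 1-Lipschitz, then*
$$P_K(|f-\mathbb Ef|>a)\le5\exp\Big(-\frac{a^2}{16(a+2\operatorname{tr}K)}\Big).$$

Only $a\le N$ is relevant, so this probability is at most $5e^{-a^2/(48N)}$. By the equivalence of subgaussian concentration and transport inequalities [4], every law $Q$ satisfies
$$W(Q,P_K)\le C\sqrt{N\,\mathrm{KL}(Q\,\|\,P_K)}.\tag{3}$$
Proposition 2.1 also covers functions of $n$ independent samples, since together they form a DPP with marginal kernel $I_n\otimes K$.

**Definition 2.2.** For a symmetric matrix $A$, let
$$\|A\|_\bullet=\min\Big\{\sum_xr_x:\ r\ge0,\ |A_{xy}|\le\sqrt{r_xr_y}\ \text{ for all }x,y\Big\}.$$

**Proposition 2.3.** *This is a norm, monotone in the absolute values of the entries. Moreover:*

1. $\|A\|_\bullet\le\|A\|_{\rm tr}$;
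2. $\|A\otimes B\|_\bullet\le\|A\|_\bullet\|B\|_\bullet$;
3. $\|A\|_\bullet\le\sum_x\max_y|A_{xy}|\le N^{3/4}\big(\sum_{x,y}A_{xy}^4\big)^{1/4}$.

*Proof.* For the triangle inequality, add the two weight vectors and use Cauchy–Schwarz. For 1, let $r$ be the diagonal of $(A^2)^{1/2}$. For 2, take the tensor product of the weights. For 3, take $r_x=\max_y|A_{xy}|$ and apply Hölder's inequality. ∎

## 3 Learning a KronDPP

### 3.1 Entrywise stability

A few samples cannot determine all the parameters of a KronDPP. Our first result shows that a coarse description of the kernel is enough.

**Theorem 3.1 (Stability).** *Let $K,K'$ be marginal kernels on the same ground set, $s=\operatorname{tr}(K+K')$ and $\alpha=1/1680$. Then*
$$W(P_K,P_{K'})\le5\,s^{1-\alpha}\,\|K-K'\|_\bullet^{\alpha}.$$
*In particular, if all entries of $K$ and $K'$ agree to within $\delta$, then $W(P_K,P_{K'})\le10\,\delta^\alpha N$.*

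The closest results we know control transport distances through the trace norm of $K-K'$ [19], or through the eigenvalues when the eigenvectors agree [10]. The trace norm can be of order $N$ while all entries are $O(N^{-1/2})$, and this is the case we need. Mészáros and Peled [21] couple a specific class of DPPs with processes built from independent choices.

The proof is in Appendix A. It runs Eldan's stochastic localization [11] on both DPPs with the same noise. Each item is localized at a speed inversely proportional to the sum of its two current marginals. This keeps the bound dimension-free even when $s\ll N$.

### 3.2 Estimator and sample complexity

For $k\ge1$, let $\mathcal K_k$ be the set of marginal kernels of KronDPPs with factor orders $N_1,\dots,N_m$ and trace at most $k$.

**Proposition 3.2 (Covering).** *For $0<\delta<1$, the set $\mathcal K_k$ can be partitioned into at most $\exp(C\delta^{-3}\nu\log^2N)$ classes of $\|\cdot\|_\bullet$-diameter at most $6m\delta k$.*

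The proof, in Appendix B, groups the eigenvectors of each factor into $O(\delta^{-1}\log N)$ blocks. It then describes the projection onto each block with $O(\delta^{-2}\log N)$ bits per row.

**Theorem 3.3 (Sample complexity).** *Let $0<\varepsilon<1$, $k\ge1$ and*
$$nk\ge C\varepsilon^{-C}m^3\,\nu\log^2N.$$
*There is an estimator $\widehat K\in\mathcal K_k$ such that, given $n$ independent samples from $P_K$ for any $K\in\mathcal K_k$, we have $W(P_{\widehat K},P_K)\le\varepsilon k$ with probability at least $1-e^{-\varepsilon^2nk/2400}$.*

*Proof.* Apply Proposition 3.2 with $\delta=(\varepsilon/50)^{1/\alpha}/(3m)$. Choose one kernel from each class, giving laws $P_1,\dots,P_M$ with $\log M\le C\varepsilon^{-3/\alpha}m^3\nu\log^2N$. By Theorem 3.1, some $a^*$ satisfies
$$W(P_{a^*},P_K)\le10k(3m\delta)^\alpha=\varepsilon k/5.$$

We select a candidate by the minimum distance method of Yatracos [29]. For each pair $a,b$, fix a 1-Lipschitz function attaining $W(P_a,P_b)$. For each such function $f$, let $\bar f$ be its sample mean. Return the candidate $\hat a$ that minimizes $\max_f|\mathbb E_{P_a}f-\bar f|$.

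Apply Proposition 2.1 to $n\bar f$. Except with probability
$$5M^2e^{-\varepsilon^2nk/1200}\le e^{-\varepsilon^2nk/2400},$$
every $\bar f$ is within $\varepsilon k/5$ of its expectation. The criterion is then at most $2\varepsilon k/5$ at $a^*$, and hence at $\hat a$. Using the function attached to this pair gives $W(P_{\hat a},P_{a^*})\le4\varepsilon k/5$. The triangle inequality completes the proof. ∎

For $m$ factors of equal order, $n=1$ is allowed as soon as $k\ge C_{\varepsilon,m}N^{1/m}\log^2N$. The next result shows that this threshold is sharp up to the logarithms.

**Theorem 3.4 (Lower bounds).** *Consider estimators that use $n\ge1$ samples, may output any distribution, and succeed with probability at least $2/3$.*

1. *If $1\le k\le N/2$, error at most $k/20$ on all of $\mathcal K_k$ requires $nk\ge\nu/(24m)$.*
2. *If $N$ is even, error at most $N/50$ on all DPPs requires $n=\Omega(\log N)$.*

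*Proof.* (1) Say $N_1$ is the largest order, and put $p=k/N$. For $v\in\{0,1\}^{N_1}$, include each item with first coordinate $i$ independently with probability $p(1+v_i)/2$. This law has its kernel in $\mathcal K_k$: take $L_1$ diagonal and the other factors equal to $I$.

The Gilbert–Varshamov bound gives at least $e^{N_1/8}$ vectors $v$ at mutual distance at least $N_1/4$. Comparing marginals shows that their laws are at least $k/8$ apart. The divergence between the $n$-sample laws of any two is at most $nk$. Fano's inequality gives $nk+\log2\ge N_1/12$. Since $nk\ge1$ and $N_1\ge\nu/m$, the claim follows.

(2) For a perfect matching $\pi$, let $P_\pi$ have the block (1) on each pair. Counting the pairs of $\pi$ that contain exactly one sampled item gives $W(P_\pi,P_{\pi'})\ge|\pi\setminus\pi'|/6$.

There are at least $(N/2e)^{N/2}$ matchings. At most $2^{N/2}N^{N/4}$ of them share more than $N/4$ pairs with a given one. Greedy selection therefore gives $\exp(\frac N4\log N-O(N))$ laws at mutual distance at least $N/24$. Each sample carries at most $N$ bits, so Fano's inequality gives the claim. ∎

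### 3.3 Algorithm and complexity analysis

Now let $m=2$ and view each sample as an $N_1\times N_2$ binary matrix. Our algorithm first finds a sparse graph containing most strongly interacting pairs. It then estimates the law of $Y$ on the radius-$r$ ball $\Omega_x$ around each item $x$, which we call a *window*. All our graphs are undirected and have a loop at every vertex. The ranks and the parameters $n,d,r$ below do not depend on $N$.

> **Algorithm 1: Spectral learning**
>
> **Input:** independent samples $Y_0,Y_1,\dots,Y_{2n}$.
>
> 1. Set $Z_s=(Y_{2s-1}-Y_{2s})/\sqrt2$. By subspace iteration, compute a low-rank approximation $X$ of $\widehat A=\frac1n\sum_sZ_s\otimes Z_s$. Its rows are indexed by $[N_1]^2$ and its columns by $[N_2]^2$.
> 2. Let each $i\in[N_1]$ nominate the $d$ indices $j$ for which row $(i,j)$ of $X$ has the largest norm. Mutual nominations form a graph $G_1$. Build $G_2$ from the columns in the same way. Join $(i,a)$ to $(j,b)$ in $G$ when $(i,j)\in G_1$ and $(a,b)\in G_2$.
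> 3. Number the vertices of each radius-$r$ ball of $G_1$ and of $G_2$. With $q=(d+1)^r$, a *pattern* $S\subseteq[q]^2$ then specifies a set $S_x\subseteq\Omega_x$, provided its indices are in range. For each $S$, form the $N_1\times N_2$ matrix $T^S$ whose entry at $x$ is $1$ if $S_x$ is defined and contained in $Y_0$, and $0$ otherwise.
> 4. **Return** $G$ and a truncated SVD of each $T^S$. Its entry at $x$ is the estimate of $\det K_{S_x}$.

Step 1 uses the rearrangement of Van Loan and Pitsianis [27], as in Kronecker covariance estimation [25]. Step 4 is spectral denoising in the spirit of [8]. Section 4 turns the output into a sampler.

**Theorem 3.5 (Efficient learning).** *Fix $0<\varepsilon<1$ and $\Lambda\ge1$. Let $P_K$ be any two-factor KronDPP with $1/\Lambda\le N_1/N_2\le\Lambda$ and $N\ge N_0(\varepsilon,\Lambda)$. From at most $(2\Lambda/\varepsilon)^C$ samples, one can compute a description of a law $Q$ that satisfies $W(Q,P_K)\le\varepsilon N$ with probability at least $0.9$. This takes $O_{\varepsilon,\Lambda}(N^{3/2}\log N)$ time and $O_{\varepsilon,\Lambda}(N)$ space. A draw from $Q$ takes $O_\varepsilon(N)$ time.*

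The statistical part of the theorem is the following proposition, proved in Appendix C.

**Proposition 3.6 (Local statistics).** *For $0<\gamma<1/4$ and $\Lambda\ge1$, there are $d\le\gamma^{-C}$ and $n\le(\Lambda/\gamma)^C$ with the following property. Fix $r\ge1$ and $0<\zeta<1$. Let $P_K$ be a two-factor KronDPP with $1/\Lambda\le N_1/N_2\le\Lambda$ and $N$ large in terms of $\gamma,\Lambda,r,\zeta$. For suitable ranks, with probability at least $0.9$ the output of Algorithm 1 satisfies:*

- **(a)** $\sum_{(x,y)\notin G}K_{xy}^4\le\gamma N$;
- **(b)** *for all but $\zeta N$ items $x$, every principal minor of $K_{\Omega_x}$ is estimated to within $\zeta$.*

*The cost is $O(N^{3/2}\log N)$ time and $O(N)$ space, with constants depending on $\gamma,\Lambda,r,\zeta$.*

## 4 Sampling from the learned model

Principal minors determine a real symmetric matrix exactly up to conjugation by a diagonal matrix of signs [12; 17, Thm. 4.1]. Kernels fitted on different windows may therefore disagree in sign, and a few may be entirely wrong. We avoid having to reconcile them by computing each conditional probability inside one window, with a formula that is invariant under sign changes.

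Fix $0<\gamma<1/4$ and $T=\lceil\gamma^{-2}\rceil$. Fix a polynomial $g$ such that, on $[-4,4]$,
$$0\le g(u)\le1,\qquad ug(u)\ge\max(u,0)-\gamma.$$
A Bernstein approximation of a steep ramp has these properties. Given a marginal kernel $K$ and a graph $G$, let $K^G$ be $K$ with the entries outside $G$ set to zero. Starting from $X_0=0$, define
$$H_t=(K^G-X_t)^{\circ3},\qquad X_{t+1}=(1-\gamma)X_t+\gamma\,g(H_t).\tag{4}$$
Here the cube is entrywise and $g$ acts as a matrix polynomial. Put $M=(1-2\gamma)(2X_T-I)$. For a vector $\sigma$ with entries in $\{-1,0,1\}$ and $D_\sigma=\operatorname{Diag}(\sigma)$, let
$$\varphi_x(K,\sigma)=\sum_{\ell=0}^T(-1)^\ell\big[M(D_\sigma M)^\ell\big]_{xx}.\tag{5}$$

> **Algorithm 2: Local sampler**
>
> **Input:** a graph $G$ and estimated principal minors on each window.
>
> 1. For each $x$, choose a marginal kernel $\widehat K^x$ on $\Omega_x$ from a fixed finite net, minimizing the largest discrepancy between its minors and the estimates.
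> 2. Set $\sigma=0$. For each item $x$ in turn, evaluate $\frac12(1+\varphi_x(\widehat K^x,\sigma))$ on the graph induced on $\Omega_x$, and clip it to $[0,1]$. Set $\sigma_x=1$ with this probability, and $\sigma_x=-1$ otherwise.
> 3. **Return** $\{x:\sigma_x=1\}$.

**Proposition 4.1 (Local reconstruction).** *For every $0<\gamma<1/4$ there is a radius $r$ such that, for every $v$, some $\zeta>0$ and some finite net have the following property. Let $K$ be any marginal kernel. Suppose all windows of $G$ have at most $v$ items, and that (a) and (b) hold. Then Algorithm 2 runs in $O_{\gamma,v}(N)$ time, and its output law $Q$ satisfies*
$$W(Q,P_K)\le C\gamma^{\alpha/4}N.$$

*Proof.* **A nearby sparse kernel.** Iteration (4) is an inexact Frank–Wolfe method [13] for the convex function $F(X)=\sum_{x,y}(X-K^G)_{xy}^4$, whose gradient at $X_t$ is $-4H_t$.

Suppose $X_t$ is a marginal kernel. By (2), the entries of $K^G-X_t$ lie in $[-1,1]$ and its rows have norm at most $2$. So $H_t$ has absolute row sums at most $4$, and $\|H_t\|\le4$. It follows that $g(H_t)$ and $X_{t+1}$ are marginal kernels. The choice of $g$ also gives $\langle H_t,g(H_t)\rangle\ge\langle H_t,K\rangle-\gamma N$. By Taylor's formula and convexity,
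$$\begin{aligned}F(X_{t+1})&\le F(X_t)-4\gamma\langle H_t,g(H_t)-X_t\rangle+6\gamma^2N\\&\le(1-\gamma)F(X_t)+\gamma F(K)+10\gamma^2N.\end{aligned}$$
We have $F(0)\le N$, and $F(K)\le\gamma N$ by (a). Hence $F(X_T)\le12\gamma N$ and $\sum_{x,y}(X_T-K)_{xy}^4\le104\gamma N$.

Let $\widetilde K=(I+M)/2=\gamma I+(1-2\gamma)X_T$. Proposition 2.3 gives $\|\widetilde K-K\|_\bullet\le C\gamma^{1/4}N$, so Theorem 3.1 yields
$$W(P_{\widetilde K},P_K)\le C\gamma^{\alpha/4}N.\tag{6}$$

**Conditional probabilities.** Encode a subset by signs. By the multilinear expansion of the determinant, a partial assignment $\sigma$ with support $A$ has probability $2^{-|A|}\det(I+D_\sigma M)$ under $P_{\widetilde K}$. By the matrix determinant lemma, the conditional mean of the sign at $x\notin A$ is
$$[M(I+D_\sigma M)^{-1}]_{xx}.$$
Since $\|M\|\le1-2\gamma$, the truncated series (5) is within $\gamma$ of this value. Also, $P_{\widetilde K}$ arises from $P_{X_T}$ by flipping each bit independently with probability $\gamma$. Its conditional probabilities therefore lie in $[\gamma,1-\gamma]$.

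**Locality.** Say that a matrix expression has *range* $\rho$ if, for each $x$, its row $x$ is supported on the radius-$\rho$ ball around $x$ and is unchanged when the ground set is restricted to any superset of that ball. The matrices $I$ and $D_\sigma$ have range $0$, and $K^G$ has range $1$. Sums and entrywise products take the maximum of the ranges, and matrix products add them. So the matrix in (5) has a range $r$ that depends only on $\gamma$. With this radius, $\varphi_x(K,\sigma)=\varphi_x(K_{\Omega_x},\sigma)$.

**Invariance.** Every operation in (4) and (5) commutes with conjugation by a diagonal sign matrix. Thus $\varphi_x$ takes equal values on kernels with equal principal minors. It is also continuous, and there are finitely many choices of graph, root and $\sigma$ on at most $v$ items. By compactness, there is $0<\zeta\le\gamma^2$ such that window kernels whose minors agree to within $3\zeta$ have values of $\varphi_x$ within $\gamma$. Choose the net so that it approximates the minors of every kernel of order at most $v$ to within $\zeta$.

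**Conclusion.** If the estimates at $x$ are accurate to within $\zeta$, the minors of $\widehat K^x$ are within $3\zeta$ of the true ones. The probability used at $x$ is then within $\gamma$ of the conditional probability under $P_{\widetilde K}$, for every history. We combine the chain rule with (b) and the bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$:
$$\mathrm{KL}(Q\,\|\,P_{\widetilde K})\le\frac2\gamma(\gamma^2+\zeta)N\le4\gamma N.$$
The claim follows from (3) and (6). Each item takes $O_{\gamma,v}(1)$ operations. ∎

*Proof of Theorem 3.5.* Choose $\gamma=(\varepsilon/C)^{4/\alpha}$. Take $r$ from Proposition 4.1 and $d,n$ from Proposition 3.6. Take $\zeta$ from Proposition 4.1 with $v=(d+1)^{2r}$, and then take $N_0$ from Proposition 3.6. The two propositions give the result. ∎

**Corollary 4.2 (Unstructured DPPs).** *For any marginal kernel $K$, a sampler with error at most $\varepsilon N$ can be learned with probability $0.9$ from $O_\varepsilon(\log N)$ samples in $O_\varepsilon(N^2\log N)$ time.*

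*Proof.* By Hoeffding's inequality, $O(\gamma^{-2}\log N)$ samples estimate all covariances $-K_{xy}^2$ to within $\gamma/3$. Join $x$ and $y$ if the estimate has absolute value at least $2\gamma/3$. By (2), each item has at most $3/\gamma$ other neighbors, and (a) holds. Empirical frequencies from $O_\gamma(\log N)$ fresh samples give (b). Apply Proposition 4.1. ∎

## 5 Conclusion and future work

In Wasserstein distance, the number of observed items needed to learn a KronDPP is, up to logarithmic factors, the sum of the orders of its factors. With two comparable factors and subsets of linear size, constantly many samples and $O(N^{3/2}\log N)$ operations reach any fixed accuracy. Neither statement needs sparsity, conditioning or a good initialization.

We have not shown that the rate of Theorem 3.3 is attainable in polynomial time when $k\ll N$, or that an efficient algorithm can return Kronecker factors. The best exponent in Theorem 3.1 is also open. Improving it would directly improve the dependence on $\varepsilon$ throughout.

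## References

1. L. Anquetil, M. Gartrell, A. Rakotomamonjy, U. Tanielian, C. Calauzènes. Wasserstein learning of determinantal point processes. arXiv:2011.09712, 2020.
2. Y. Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426, 2026.
3. L. Birgé. On the risk of histograms for estimating decreasing densities. *Ann. Statist.*, 1987.
4. S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
5. J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.
6. V.-E. Brunel, A. Moitra, P. Rigollet, J. Urschel. Rates of estimation for determinantal point processes. *COLT*, 2017.
7. M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
8. S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.
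9. Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.
10. L. Decreusefond, G. Moroz. Optimal transport between determinantal point processes and application to fast simulation. arXiv:2011.00822, 2020.
11. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
12. G. Engel, H. Schneider. Matrices diagonally similar to a symmetric matrix. *Linear Algebra Appl.*, 1980.
13. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
14. C. Franks, R. Oliveira, A. Ramachandran, M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583, 2021.
15. K. Gatmiry, M. Aliakbarpour, S. Jegelka. Testing determinantal point processes. arXiv:2008.03650, 2020.
16. E. Grigorescu, B. Juba, K. Wimmer, N. Xie. Hardness of maximum likelihood learning of DPPs. *COLT*, 2022.
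17. A. Kulesza. *Learning with Determinantal Point Processes*. PhD thesis, University of Pennsylvania, 2012.
18. A. Kulesza, B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.
19. R. Lyons, A. Thom. Invariant coupling of determinantal measures on sofic groups. *Ergodic Theory Dynam. Systems*, 2016.
20. Z. Mariet, S. Sra. Kronecker determinantal point processes. arXiv:1605.08374, 2016.
21. A. Mészáros, Y. Peled. Product approximations for uniform spanning trees and determinantal processes. arXiv:2610.11554, 2026.
22. C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NIPS*, 2015.
23. R. Pemantle, Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 2014.
24. G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.
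25. T. Tsiligkaridis, A. Hero. Covariance estimation in high dimensions via Kronecker product expansions. *IEEE Trans. Signal Process.*, 2013.
26. J. Urschel, V.-E. Brunel, A. Moitra, P. Rigollet. Learning determinantal point processes with moments and cycles. *ICML*, 2017.
27. C. Van Loan, N. Pitsianis. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.
28. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
29. Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

# Appendix

## A Proof of Theorem 3.1

By continuity, assume $0\prec K,K'\prec I$. Put $u=4\|K-K'\|_\bullet/s$. Since $W(P_K,P_{K'})\le s$ always holds, we may assume $0<u<1$.

### A.1 The coupling

For $\theta\in\mathbb R^N$, let $P^\theta(Y)\propto P_K(Y)e^{\sum_{z\in Y}\theta_z}$. This is the DPP obtained by multiplying $L=K(I-K)^{-1}$ on both sides by $e^{\operatorname{Diag}(\theta)/2}$. We continue to write $K$ for its marginal kernel. Differentiating $K=I-(I+L)^{-1}$ with respect to $\theta_z$ gives
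$$\partial_zK_{xy}=\tfrac12(1_{z=x}+1_{z=y})K_{xy}-K_{xz}K_{zy}.\tag{7}$$

Let $\mathcal D_z=\frac12\partial_z^2+(K_{zz}-\frac12)\partial_z$. We have $\partial_zP^\theta(Y)=(1_{z\in Y}-K_{zz})P^\theta(Y)$ and $\partial_z^2P^\theta=(1-2K_{zz})\partial_zP^\theta$. Hence $\mathcal D_zP^\theta=0$, and in particular $\mathcal D_zK_{xx}=0$. For $x\ne y$, differentiating (7) once more gives
$$\mathcal D_zK_{xy}=-\tfrac18\,1_{z\in\{x,y\}}K_{xy}.$$

Tilt $K'$ in the same way by a second vector $\theta'$. Fix $\eta>0$, and define from the current kernels
$$w_z=K_{zz}+K'_{zz},\qquad \tau_z=\frac1{w_z+\eta},\qquad d\xi_z=\sqrt{\tau_z}\,dB_z,$$
where the $B_z$ are independent Brownian motions. Starting from $\theta=\theta'=0$, solve
$$d\theta_z=d\xi_z+\tau_z(K_{zz}-\tfrac12)\,dt,\qquad d\theta'_z=d\xi_z+\tau_z(K'_{zz}-\tfrac12)\,dt.$$
The coefficients are bounded and Lipschitz, so a solution exists for all time. By Itô's formula, both tilted laws are martingales, and
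$$dK_{xy}=\sum_z\partial_zK_{xy}\,d\xi_z-\tfrac18\,1_{x\ne y}(\tau_x+\tau_y)K_{xy}\,dt.\tag{8}$$
The same equation holds for $K'$. In particular, $\mathbb E\sum_xw_x=s$ at all times.

### A.2 The kernels stay close

Set
$$\Delta=K-K',\qquad \delta_{xy}=\frac{\Delta_{xy}}{\sqrt{w_xw_y}},\qquad \rho_{xy}=\frac{K_{xy}^2+K_{xy}'^2}{w_xw_y},\qquad c_{xy}=w_y\rho_{xy}.$$
By (2),
$$|\delta_{xy}|\le1,\qquad \rho_{xy}\le1,\qquad \sum_yc_{xy}\le1.\tag{9}$$
Our potential is $\mathcal E=\Phi+2\Psi$, where
$$\Phi=\sum_{x\ne y}\frac{\Delta_{xy}^4}{w_xw_y},\qquad \Psi=\sum_x\frac{\Delta_{xx}^4}{w_x^3}.$$
It is bounded, and $\sum_{x,y}w_xw_y\delta_{xy}^4\le\mathcal E$ because $w_x\le2$.

**Initial value.** Let $r$ attain $\|\Delta\|_\bullet$ at time $0$. Then $\delta_{xy}^2\le|\delta_{xy}|\le\frac12(r_x/w_x+r_y/w_y)$, and $\sum_y\Delta_{xy}^2\le2w_x$ by (2). So $\Phi\le2\sum r_x$. Also $\Psi\le\sum|\Delta_{xx}|\le\sum r_x$. Therefore $\mathcal E(0)\le su$.

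**Drift of $\Phi$.** Fix $x\ne y$ and $z$, and abbreviate
$$\begin{gathered}\Delta=\Delta_{xy},\qquad e=1_{z\in\{x,y\}},\qquad c=c_{xz}+c_{yz},\\ a=1_{z=x}-c_{xz},\qquad b=1_{z=y}-c_{yz},\\ R=K_{xz}K_{zy}-K'_{xz}K'_{zy}=\Delta_{xz}K_{zy}+K'_{xz}\Delta_{zy}.\end{gathered}$$
By (8), the coefficients of $d\xi_z$ in $d\Delta$, $dw_x$ and $dw_y$ are $e\Delta/2-R$, $aw_x$ and $bw_y$. So $z$ contributes to the drift of $\Delta^4/(w_xw_y)$ the factor $\tau_z/(w_xw_y)$ times
$$-\tfrac e2\Delta^4+6\Delta^2\big(\tfrac e2\Delta-R\big)^2-4\Delta^3\big(\tfrac e2\Delta-R\big)(a+b)+\Delta^4(a^2+ab+b^2).$$
Since $a+b=e-c$, this equals
$$(c^2-ab)\Delta^4-(2e+4c)\Delta^3R+6\Delta^2R^2.$$
The constant part of the coefficient of $\Delta^4$ has cancelled, which is what permits the large speeds $\tau_z$. Using $-ab\le ec$ and $4c|\Delta^3R|\le2c^2\Delta^4+2\Delta^2R^2$, the expression is at most
$$(ec+3c^2)\Delta^4+2e|\Delta^3R|+8\Delta^2R^2.$$
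This is nonnegative, so we may replace $\tau_z$ by $1/w_z$. We sum each of the three terms over $x\ne y$ and $z$.

*First term.* By (9), $c\le2w_z$ and $\sum_zc\le2$. The contribution is at most $(4+12)\Phi=16\Phi$.

*Second term.* For $z=x$ we have $|R|/w_x\le|\delta_{xx}K_{xy}|+|\Delta|$. Young's inequality gives
$$2|\Delta^3R|/w_x\le\tfrac72\Delta^4+\tfrac12\delta_{xx}^4K_{xy}^4.$$
By (2), $\sum_yK_{xy}^4/(w_xw_y)\le w_x$. The case $z=y$ is symmetric, so the contribution is at most $7\Phi+\Psi$.

*Third term.* We have $R^2\le2w_xw_yw_z^2(\delta_{xz}^2\rho_{zy}+\rho_{xz}\delta_{zy}^2)$. By symmetry in $x$ and $y$, the contribution is at most
$$32\sum_{x,y,z}w_xw_yw_z\,\rho_{yz}\,\delta_{xy}^2\delta_{xz}^2\le32\sum_{x,y}w_xw_y\delta_{xy}^4\le32\,\mathcal E.$$
Here we used $2\delta_{xy}^2\delta_{xz}^2\le\delta_{xy}^4+\delta_{xz}^4$ and (9).

In total, the drift of $\Phi$ is at most $55\,\mathcal E$.

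**Drift of $\Psi$.** Both $\Delta_{xx}$ and $w_x$ are martingales. With $R=K_{xz}^2-K_{xz}'^2$, Itô's formula shows that $z$ contributes
$$\frac{6\tau_z\delta_{xx}^2}{w_x}\,(c_{xz}\Delta_{xx}-R)^2$$
to the drift of $\Delta_{xx}^4/w_x^3$. Now $R^2\le2w_x^2w_z^2\delta_{xz}^2\rho_{xz}$ and $\sum_zc_{xz}^2/w_z\le1$. The drift of $\Psi$ is therefore at most
$$12\Psi+24\sum_{x,z}w_xw_z\rho_{xz}\delta_{xx}^2\delta_{xz}^2\le24\Psi+12\,\mathcal E\le24\,\mathcal E.$$

**Growth.** The drift of $\mathcal E$ is at most $103\,\mathcal E$. So $e^{-103t}\mathcal E(t)$ is a bounded local supermartingale, and $\mathbb E\,\mathcal E(t)\le e^{103t}su$. Fix a horizon $T$. For $t\le T$, Hölder's inequality gives
$$\mathbb E\sum_x|\Delta_{xx}(t)|\le s^{3/4}(\mathbb E\Psi(t))^{1/4}\le su^{1/4}e^{26T}=:\beta.\tag{10}$$

### A.3 Both laws localize

Let $h(p)=p\sqrt{1-p}$, so that $h''(p)\le-\frac14(1-p)^{-3/2}$. The martingale $p=K_{xx}$ has quadratic variation rate at least $\tau_xp^2(1-p)^2$. Hence the drift of $h(p)$ is at most
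$$-\frac{p\,h(p)}{8(w_x+\eta)}\le-\frac1{16}\big(h(p)-|\Delta_{xx}|-\eta\big),$$
where we used $2p=w_x+\Delta_{xx}$ and $h(p)\le w_x$. The same bound holds for $p'=K'_{xx}$. Integrating with the factor $e^{t/16}$ and using (10),
$$\mathbb E\sum_x\big(h(K_{xx}(T))+h(K'_{xx}(T))\big)\le se^{-T/16}+2\beta+2\eta N.$$

Given the process up to time $T$, draw $Y$ and $Y'$ independently from the two tilted laws. By the martingale property, this couples the two original DPPs. The conditional probability of a disagreement at $x$ is
$$p(1-p)+p'(1-p')+(p-p')^2\le h(p)+h(p')+|\Delta_{xx}|.$$
Summing over $x$ and letting $\eta\to0$, we obtain
$$W(P_K,P_{K'})\le se^{-T/16}+3su^{1/4}e^{26T}.$$
The choice $e^T=u^{-1/105}$ bounds the right side by $4su^{1/1680}$, which proves the theorem. ∎

## B Proof of Proposition 3.2

**Lemma B.1.** *For $0<\delta<1$, the positive semidefinite matrices of order $p$ and trace $1$ can be partitioned into at most $\exp(C\delta^{-2}p\log2p)$ classes of $\|\cdot\|_\bullet$-diameter at most $\delta$.*

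*Proof.* Write $A_{xy}=a_xa_y\langle v_x,v_y\rangle$, where $a\ge0$ and all the $v_x$ are unit vectors. We use hyperplane sketches [7]. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. By Hoeffding's inequality and a union bound, there are binary strings $b_x$ of length $\ell=\lceil C\delta^{-2}\log2p\rceil$ whose Hamming distances $d_{xy}$ satisfy
$$|\cos(\pi d_{xy}/\ell)-\langle v_x,v_y\rangle|\le\delta\quad\text{for all }x,y.$$
Let $\tilde a$ be the point nearest to $a$ in a $\delta$-net of the sphere of size at most $(3/\delta)^p$. Put $\widetilde A_{xy}=\tilde a_x\tilde a_y\cos(\pi d_{xy}/\ell)$. By Proposition 2.3,
$$\|A-\widetilde A\|_\bullet\le\delta+\|aa^\top-\tilde a\tilde a^\top\|_{\rm tr}\le3\delta.$$
There are at most $2^{p\ell}(3/\delta)^p$ possible matrices $\widetilde A$. Classify by $\widetilde A$, and replace $\delta$ by $\delta/6$. ∎

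Sort the eigenvalues $\lambda^{(j)}_i$ of each $L_j$ in decreasing order. The eigenvectors of $K$ are tensor products of those of the factors, with eigenvalues
$$F(i_1,\dots,i_m)=\frac{\prod_j\lambda^{(j)}_{i_j}}{1+\prod_j\lambda^{(j)}_{i_j}}.$$
The array $F$ is nonincreasing in each index, and $\|F\|_1\le k$.

**Grouping eigenvalues.** Following Birgé [3], split each $[N_j]$ into the nonempty sets of the form $\{i:(1+\delta)^b\le i<(1+\delta)^{b+1}\}$. There are $O(\delta^{-1}\log N)$ such blocks.

Averaging over blocks changes the indicator of $\{1,\dots,t\}$ by at most $2\delta t$ in $\ell_1$. Indeed, only the block containing $t$ is affected, and it has at most $\delta t$ elements above $t$. Every nonnegative nonincreasing sequence is a nonnegative combination of such indicators. So averaging $F$ along one axis changes it by at most $2\delta k$. Averaging is an $\ell_1$ contraction, so the array $\bar F$ averaged along all axes satisfies $\|F-\bar F\|_1\le2m\delta k$.

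Let $\Pi^{(j)}_b$ project onto the eigenvectors of $L_j$ in block $b$. Then
$$\bar K=\sum_{b_1,\dots,b_m}\bar F(b_1,\dots,b_m)\,\Pi^{(1)}_{b_1}\otimes\cdots\otimes\Pi^{(m)}_{b_m}$$
satisfies $\|K-\bar K\|_\bullet\le\|F-\bar F\|_1\le2m\delta k$.

**The partition.** Classify $K$ by two pieces of data.

- The class, in Lemma B.1, of each $\Pi^{(j)}_b/\operatorname{tr}\Pi^{(j)}_b$. This gives at most $\exp(C\delta^{-3}\nu\log^2N)$ possibilities.
- The integer array $\lfloor NF/\delta\rfloor$. It is determined by the position of the vector $(\log\lambda^{(j)}_i)\in\mathbb R^\nu$ relative to at most $N^2/\delta$ fixed half-spaces. This gives at most $(1+N^2/\delta)^\nu$ possibilities.

Let $K$ and $K'$ have the same data. Then $\|\bar F-\bar F'\|_1\le\|F-F'\|_1\le\delta$. Replacing one factor at a time and using Proposition 2.3,
$$\Big\|\bigotimes_j\Pi^{(j)}_{b_j}-\bigotimes_j\Pi'^{(j)}_{b_j}\Big\|_\bullet\le m\delta\prod_j\operatorname{tr}\Pi^{(j)}_{b_j}.$$
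Thus $\|\bar K-\bar K'\|_\bullet\le m\delta k+\delta$, and $\|K-K'\|_\bullet\le5m\delta k+\delta\le6m\delta k$. ∎

## C Proof of Proposition 3.6

### C.1 Low-rank structure and denoising

**Lemma C.1.** *Let $K$ be the marginal kernel of a two-factor KronDPP. For each integer $b\ge1$, there is a marginal kernel $K_0=\sum_{l=1}^bP_l\otimes B_l$ with $0\preceq P_l,B_l\preceq I$ and $\|K-K_0\|_F^2\le N/b$.*

*Proof.* With $f(t)=t/(1+t)$, write $K=\sum_iu_iu_i^\top\otimes f(\lambda_iL_2)$, where $(\lambda_i,u_i)$ are the sorted eigenpairs of $L_1$. Split the indices into at most $b$ consecutive groups of size at most $\lceil N_1/b\rceil$. Obtain $K_0$ by replacing each $\lambda_i$ by the minimum of its group. Then $0\preceq K_0\preceq K$.

At most $N_1/b$ values change in each group, and $\lambda\mapsto\operatorname{tr}f(\lambda L_2)$ is monotone with values in $[0,N_2]$. Telescoping gives $\|K-K_0\|_F^2\le\operatorname{tr}(K-K_0)\le N/b$. ∎

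We write $s_j$ for the $j$th largest singular value.

**Lemma C.2.** *Let $0<\delta<1$. Suppose $\|A\|_F\le\sqrt N$, and that $A$ is within $\delta\sqrt N$ in Frobenius norm of a matrix of rank at most $R$. Put $R'=\lceil R/\delta^2\rceil$, and suppose $\|\widehat A-A\|\le\delta\sqrt{N/R'}$. If $\Pi$ is an orthogonal projection of rank at most $R'$ with $\|(I-\Pi)\widehat A\|\le2s_{R'+1}(\widehat A)$, then*
$$\|\Pi\widehat A-A\|_F\le7\delta\sqrt N.$$

*Proof.* First, $\|\Pi(\widehat A-A)\|_F\le\delta\sqrt N$. Next, $s_{R'+1}(A)\le\sqrt{N/R'}$, so Weyl's inequality gives $\|(I-\Pi)A\|\le5\sqrt{N/R'}$. The top $R$ singular values of $(I-\Pi)A$ therefore have $\ell_2$ norm at most $5\delta\sqrt N$. The others are dominated by the corresponding singular values of $A$, so they have $\ell_2$ norm at most $\delta\sqrt N$. ∎

### C.2 The rearranged sample covariance

Let $A=\mathbb E\widehat A$, with $\widehat A$ as in Algorithm 1. Then $A_{(i,j),(a,b)}=\Sigma_{(i,a),(j,b)}$, so $\|A\|_F\le\sqrt N$. The next bound contains no logarithm of the dimension, which is why constantly many samples suffice.

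**Lemma C.3.** *With $p=\max(N_1,N_2)$, we have $\mathbb E\|\widehat A-A\|\le Cp\,n^{-1/12}$.*

*Proof.* For square matrices $U,V$ of orders $N_1,N_2$, let
$$\hat\beta(U,V)=\frac1n\sum_s\operatorname{tr}(U^\top Z_sVZ_s^\top),\qquad \beta=\mathbb E\hat\beta.$$
Then $\|\widehat A-A\|$ is the supremum of $|\hat\beta-\beta|$ over $\|U\|_F,\|V\|_F\le1$. Fix $t\ge1$. Split each of $U$ and $V$ according to whether its singular values exceed $t/\sqrt p$. The part with large singular values has rank at most $p/t^2$. Hence
$$\mathbb E\|\widehat A-A\|\le\frac{t^2}p\,\mathbb EJ+4\,\mathbb EJ'.\tag{11}$$
Here $J$ is the supremum of $|\hat\beta-\beta|$ over $\|U\|,\|V\|\le1$. The quantity $J'$ is the supremum of $|\hat\beta|$ over $\|U\|_F,\|V\|_F\le1$ with one of the two ranks at most $p/t^2$.

**Bounding $J$.** Fix $U,V$ of operator norm at most $1$. Each summand of $\hat\beta$ is a quadratic form in $Z_s$ with matrix $U\otimes V$, and $\|Z_s\|_F\le\sqrt{N/2}$. Changing $h$ of the $2nN$ sample bits therefore changes $\hat\beta$ by at most
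$$\sqrt{2Nh/n}\le n^{-1/4}N+n^{-3/4}h.$$
So $\hat\beta$ is within $n^{-1/4}N$ of an $n^{-3/4}$-Lipschitz function of the bits, namely its infimal convolution with $n^{-3/4}$ times Hamming distance. By Proposition 2.1, that function has subgaussian fluctuations of scale $Cn^{-1/4}\sqrt N$.

The two operator-norm balls have $1/4$-nets of size at most $9^{p^2}$, and $J$ is at most twice the maximum over these nets. Since $N\le p^2$, we get $\mathbb EJ\le Cp^2n^{-1/4}$.

**Reducing $J'$ to Gaussians.** Define the seminorm
$$\mathcal N(Z)=\sup_{E,F}\Big(\frac1n\sum_s\|E^\top Z_sF\|_F^2\Big)^{1/2}.$$
The supremum is over $\|EE^\top\|_F,\|FF^\top\|_F\le1$ with one of the two ranks at most $p/t^2$. Factor $U=E_1E_2^\top$ and $V=F_1F_2^\top$ by giving each side the square roots of the singular values. Then
$$\operatorname{tr}(U^\top Z_sVZ_s^\top)=\langle E_1^\top Z_sF_1,\,E_2^\top Z_sF_2\rangle,$$
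so $J'\le\mathcal N(Z)^2$ by Cauchy–Schwarz.

The Hessian of $\log\mathbb Ee^{\langle\theta,Y\rangle}$ is the covariance of a tilted DPP, so its norm is at most $1/2$. Thus $Z=(Z_1,\dots,Z_n)$ satisfies $\mathbb Ee^{\langle\theta,Z\rangle}\le e^{\|\theta\|_2^2/2}$ for all $\theta$. For any such random vector and any seminorm, Talagrand's comparison theorem [28, §8.6] gives
$$\mathbb E\mathcal N(Z)^2\le C\,\mathbb E\mathcal N(\Gamma),$$
where $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ has independent standard Gaussian entries.

Let $\Xi=\frac1n\sum_s(\Gamma_s\otimes\Gamma_s-\mathbb E\,\Gamma_s\otimes\Gamma_s)$. For admissible $E,F$,
$$\mathbb E\|E^\top\Gamma_sF\|_F^2=\operatorname{tr}(EE^\top)\operatorname{tr}(FF^\top)\le p/t.$$
Therefore $\mathcal N(\Gamma)^2\le p/t+\|\Xi\|$.

**The Gaussian bound.** We follow Pisier's argument [24, §16]. Symmetrization and rotation invariance give $\mathbb E\|\Xi\|\le\frac2n\mathbb E\|H\|$, where $H=\sum_s\Gamma_s\otimes\Gamma'_s$ and $\Gamma'$ is an independent copy of $\Gamma$. For a word $w\in[n]^{2p}$, put
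$$\mu_w=\mathbb E\operatorname{tr}\big(\Gamma_{w_1}\Gamma_{w_2}^\top\cdots\Gamma_{w_{2p-1}}\Gamma_{w_{2p}}^\top\big),\qquad \mu=\mathbb E\operatorname{tr}(\Gamma_1\Gamma_1^\top)^p\le(Cp)^p.$$
Wick's formula gives $\mu_w\ge0$, and Hölder's inequality gives $\mu_w\le\mu$. Also $\sum_w\mu_w=n^p\mu$, because $\sum_s\Gamma_s$ has the law of $\sqrt n\,\Gamma_1$. Hence
$$\mathbb E\operatorname{tr}(HH^\top)^p=\sum_w\mu_w^2\le n^p\mu^2,$$
and $\mathbb E\|\Xi\|\le Cp/\sqrt n$.

The right side of (11) is now at most $Cp(t^2n^{-1/4}+t^{-1}+n^{-1/2})$. Take $t=n^{1/12}$. ∎

### C.3 Finding the graph

Set
$$\delta=\sqrt\gamma/32,\qquad b=\lceil\delta^{-2}\rceil,\qquad R=b+b^2,\qquad d=\lceil R^3/\delta^2\rceil.$$
Take $K_0$ from Lemma C.1. Its covariance matrix is
$$\Sigma_0=\sum_l\operatorname{Diag}(P_l)\otimes\operatorname{Diag}(B_l)-\sum_{l,l'}(P_l\circ P_{l'})\otimes(B_l\circ B_{l'})=\sum_{l=1}^RU_l\otimes V_l.$$
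By Cauchy–Schwarz, each $U_l$ and $V_l$ has absolute row sums at most $1$. Entrywise, $|\Sigma-\Sigma_0|\le|K-K_0|$. So the rearrangement $A_0$ of $\Sigma_0$ has rank at most $R$ and satisfies $\|A-A_0\|_F\le\delta\sqrt N$.

Since $p\le\sqrt{\Lambda N}$, Lemma C.3 and Markov's inequality give the noise bound of Lemma C.2 with probability $0.99$, for some $n\le(\Lambda/\gamma)^C$. With probability $0.99$, randomized subspace iteration finds a projection as in that lemma using $O(R'\log N)$ products of $\widehat A$ or $\widehat A^\top$ with a vector [22, Thm. 1]. Then $X=\Pi\widehat A$ satisfies $\|X-A\|_F\le7\delta\sqrt N$.

Let $\mathcal I^*$ be the set of pairs $(i,j)$ with $|U_l(i,j)|>\delta^2/R^2$ for some $l$. It contains at most $d$ pairs for each $i$. The rows of $A_0$ outside $\mathcal I^*$ have total Frobenius norm at most
$$R\sqrt{N_1\delta^2/R^2}\,\sqrt{N_2}=\delta\sqrt N.$$
The same rows of $X$ therefore have norm at most $9\delta\sqrt N$. The nominated pairs retain the $d$ largest rows for each $i$, so the rows of $X$ that are not nominated also have norm at most $9\delta\sqrt N$. The corresponding rows of $A$ have norm at most $16\delta\sqrt N$.

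Rows $(i,j)$ and $(j,i)$ of $A$ have equal norms. Requiring mutual nomination thus at most doubles the discarded squared norm. The same argument applies to the columns. Since $\Sigma_{xy}^2=K_{xy}^4$ for $x\ne y$,
$$\sum_{(x,y)\notin G}K_{xy}^4\le4(16\delta)^2N=\gamma N.$$
This proves (a).

A product with $\widehat A$ is the map $V\mapsto\frac1n\sum_sZ_sVZ_s^\top$, which costs $O(N^{3/2})$ time and $O(N)$ space. The same holds for $\widehat A^\top$. We store $X$ in factored form, from which all its row and column norms are computed in $O(N)$ time.

### C.4 Estimating the minors

Condition on $G$, which is independent of $Y_0$. Each window is a product of a ball of $G_1$ and a ball of $G_2$, both of size at most $q$. Each item lies in at most $q^2$ windows. Choose $\delta'>0$ with $49\delta'^2\,2^{q^2}\le\zeta^3$, and fix a pattern $S$.

**Signal.** The entry of $\mathbb ET^S$ at $x=(i,a)$ is $\det K_{S_x}$ if $S_x$ is defined, and $0$ otherwise. Apply Lemma C.1 again, now with $b=\lceil q^6/\delta'^2\rceil$, and replace $K$ by $K_0$ in these entries.

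Expanding the determinant writes each resulting entry as a sum of at most $(q^2)!\,b^{q^2}$ terms, each a function of $i$ times a function of $a$. The condition that $S_x$ is defined also factors in this way. The resulting matrix therefore has rank bounded independently of $N$.

Replacing one column at a time and using Hadamard's inequality,
$$|\det K_{S_x}-\det(K_0)_{S_x}|\le q^2\,\|(K-K_0)_{\Omega_x}\|_F.$$
The squared Frobenius error of the replacement is thus at most $q^6N/b\le\delta'^2N$.

**Noise.** Let $\Xi=T^S-\mathbb ET^S$. For sign vectors $u,v$, the quantity $u^\top\Xi v$ is a centered $q^2$-Lipschitz function of $Y_0$. Apply Proposition 2.1 with a union bound over $u$, $v$ and $S$. For large $N$, with probability $0.99$, every pattern satisfies
$$\max_{u,v}|u^\top\Xi v|\le Cq^2\sqrt{N(N_1+N_2)}=O(N^{3/4}).$$
By convexity, this bound extends to vectors with entries in $[-1,1]$, which include the rows and columns of $\Xi$. Therefore
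$$\|\Xi\|^4\le\operatorname{tr}(\Xi\Xi^\top)^2=\sum_{j,c}\Xi_{jc}\sum_{i,a}\Xi_{ic}\,\Xi_{ia}\,\Xi_{ja}=O(N^{7/4}),$$
so $\|\Xi\|=o(\sqrt N)$.

For large $N$, Lemma C.2 now shows that the truncated SVD of $T^S$ is within $7\delta'\sqrt N$ of $\mathbb ET^S$ in Frobenius norm. At most $49\delta'^2N/\zeta^2$ of its entries are wrong by more than $\zeta$. Summing over the at most $2^{q^2}$ patterns proves (b).

These SVDs take $O(N^{3/2})$ time and $O(N)$ space. The three failure probabilities sum to less than $0.1$. ∎
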